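# A Faster FPTAS for Restricted Shortest Path with Several Costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

In Restricted Shortest Path with $k$ costs, every edge of a directed graph carries a delay and $k$ costs, all nonnegative integers. We seek an $s$-$t$ path that minimizes the first cost, subject to a bound on the delay and budgets on the other costs. The classical problem is the case $k=1$. For every fixed $k$ we give a Las Vegas FPTAS that meets the delay bound exactly and exceeds the optimum and each budget by a factor of at most $1+\varepsilon$. On a graph with $n$ nodes and $m$ edges its expected running time is $(m/\varepsilon^{k+1})^{1+o(1)}$, times a polylogarithm of the largest input number. Under the randomized Strong Exponential Time Hypothesis, the exponent of $1/\varepsilon$ cannot be less than $k$. Earlier schemes for general $k$ take time about $m(n/\varepsilon)^k$, or about $m/\varepsilon^{4k+5}$ if the delay bound may be violated. The main idea is to replace the rounding of costs by polynomial interpolation.

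**Key words:** Approximation algorithm, multi-constrained path, minimum cost flow.

## 1 Introduction

We study the following problem, which we call $k$-RSP. We are given a directed graph $G=(V,E)$ with $n$ nodes and $m$ edges. Each edge $e$ has a delay $d_e$ and costs $c^1_e,\dots,c^k_e$, which are nonnegative integers and add up along paths. An $s$-$t$ path $P$ is *feasible* if $d(P)\le D$ and $c^i(P)\le C_i$ for $2\le i\le k$, where the bound $D$ and the budgets $C_i$ are given. Let $OPT$ be the least value of $c^1(P)$ over feasible paths. For $k=1$ this is Restricted Shortest Path (RSP).

Several costs arise naturally in Quality of Service routing, where a route must respect limits on jitter, loss or hop count as well as on delay [18].

The problem is NP-hard, and for $k\ge2$ it is NP-hard even to find a feasible path [11]. We therefore call $P$ a *$(1+\varepsilon)$-approximation* if
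$$d(P)\le D,\qquad c^1(P)\le(1+\varepsilon)OPT,\qquad c^i(P)\le(1+\varepsilon)C_i\quad(2\le i\le k).$$
If no path is feasible then $OPT=\infty$, and an algorithm may report this instead. Ergun, Sinha and Zhang [9] find a $(1+\varepsilon)$-approximation in time $O(mn/\varepsilon)$ when $k=1$ and $G$ is acyclic. For general $k$, scaling and rounding takes time about $m(n/\varepsilon)^k$ [18]. Ashvinkumar [2] recently obtained time about $m/\varepsilon^{4k+5}$, but allows the delay to reach $(1+\varepsilon)D$.

Throughout, $k$ is fixed, $1/\varepsilon$ is a positive integer, and $W$ is $4m/\varepsilon$ times the largest integer in the input. The notation $\tilde O$ hides powers of $\lg W$ that depend on $k$. We give an algorithm that is always correct and finds a $(1+\varepsilon)$-approximation in expected time
$$\tilde O\!\left(h\cdot(m/\varepsilon^k)^{1+o(1)}\right),\qquad h=\begin{cases}1/\varepsilon&\text{for arbitrary directed graphs,}\\ \min\{n,1/\varepsilon\}&\text{for acyclic graphs}\end{cases}$$
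(Theorem 12). Thus the factor $n^k$ is replaced by a factor $h$ that does not depend on $k$. Under the randomized Strong Exponential Time Hypothesis (SETH), the exponent of $1/\varepsilon$ is within one of the best possible for every $k$ (Theorem 13).

Suppose that the input numbers and $1/\varepsilon$ are polynomially bounded. For $k=1$ our bound improves on [9] by a polynomial factor when $1/\varepsilon\le n^{1-\Omega(1)}$, and it allows cycles. For $k\ge2$ and acyclic graphs it improves on $m(n/\varepsilon)^k$ by at least $n^{k-1-o(1)}$. Compared with [2], it meets the delay bound and lowers the exponent from $4k+5$ to $k+1$. On the other hand, the algorithms of [2, 9] are deterministic and have no $o(1)$ in the exponent. Moreover, [2] serves all destinations at once, and the bound of [9] does not depend on the size of the numbers.

## 2 An Exact Solution

We begin with the standard exact method, since our algorithm imitates its dual. We assume that $s\ne t$, that $n\le m+1$ and that there are no self-loops. Paths may repeat nodes, because deleting a cycle increases neither a cost nor the delay.

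Suppose the first cost also has a budget $C_1$. Form a graph $H$ with a node $(v,x)$ for each $v\in V$ and each integer vector $0\le x\le(C_1,\dots,C_k)$. Each edge $e=uv$ of $G$ gives edges of length $d_e$ from $(u,x)$ to $(v,x+c_e)$. Running Dijkstra's algorithm from $(s,0)$ proves the following.

**Lemma 1** *A path of least delay within the budgets can be found in time $\tilde O(m\prod_i(C_i+1))$.*

A lower bound on the delay is certified by functions $y_v$ whose *reduced delays*
$$d_e+y_u(x)-y_v(x+c_e) \tag{1}$$
are nonnegative. Away from the boundary, this condition is preserved when all the $y_v$ are translated by the same vector. It is therefore preserved when they are all smoothed by the same averaging kernel. This smoothing argument is familiar from the numerical analysis of Bellman equations [14]. It suggests looking for a smooth certificate, which is determined very accurately by its values on a coarse grid.

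## 3 Approximation Algorithms and Analysis

As in [9, 12], the algorithm is built around an approximate test. The procedure $TEST(C_1,\dots,C_k)$ either outputs a path with $d(P)\le D$ and $c^i(P)\le(1+\varepsilon)C_i$ for all $i$, or outputs NONE. It may output NONE only if no path has $d(P)\le D$ and $c^i(P)\le C_i$ for all $i$. Our test has three steps.

**Step 1.** Scale every budget to $b=\tilde O(1/\varepsilon)$. Store the functions $y_v$ only at integer points, and evaluate (1) by interpolation.

**Step 2.** Repeatedly improve $y$, until either it proves that the answer is NONE or we find an almost conserved flow of small reduced delay.

**Step 3.** Extract a path from the flow by a random walk.

### 3.1 Earlier Approximations

The test used by Warburton [17] and Hassin [12] rounds each cost to a multiple of $\varepsilon C_i/n$ and then solves the problem exactly. Its table has about $n/\varepsilon$ entries per cost. Lorenz and Raz [15] and Ergun, Sinha and Zhang [9] speed up the search for $OPT$ but keep this table. Xue, Zhang, Tang and Thulasiraman [18] treat $k$ costs. They approximately minimize the largest ratio of a cost to its budget, subject to the delay bound, in time $O(mn\lg\lg\lg n+m(n/\varepsilon)^k)$.

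For $k=1$, faster algorithms that relax both criteria were given by Bernstein [4] for undirected graphs and by Ashvinkumar, Bernstein and Karczmarz [3] for directed graphs. The latter paper also has an $\tilde O(n^2/\varepsilon)$ algorithm for acyclic graphs that is exact in one criterion. For $k=1$ on dense acyclic graphs, it is faster than ours.

The closest work is [2], which measures each criterion by a Poisson clock and retrieves a path by a random walk. A clock needs $\Theta(1/\varepsilon^2)$ ticks to overcome its variance, so tracking $k$ costs in this way takes $\varepsilon^{-2k}$ table entries per node. Interpolation needs only $\tilde O(\varepsilon^{-k})$ entries. The price is that some interpolation coefficients are negative, so the table cannot be filled by the usual dynamic program.

We use instead Sherman's method of area convexity [16]. Chen, Graur and Sidford [8] have combined accelerated methods of this kind with flow solvers for multicommodity flow. Reaching the exact delay by repeated reweighting follows the pattern of scaling algorithms [10].

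**Lemma 2** *A $(1+\varepsilon)$-approximation can be found with $O(\lg W)$ calls to TEST.*

**Proof:** If the test outputs NONE for $C_1=W$, no path is feasible. Otherwise binary search finds an integer $C_1$ for which the test outputs a path, and such that either $C_1=0$ or the test outputs NONE for $C_1-1$. Then $OPT\ge C_1$. □

The algorithm uses two published subroutines.

**Lemma 3** *Consider a network with $M$ arcs and integral data of absolute value at most $Q$.*

*(a) [6] A minimum cost flow can be found in time $M^{1+o(1)}\lg^2Q$.*

*(b) [5] If there is no negative cycle, a Las Vegas algorithm finds all distances from a given node in expected time $O(M\lg^8M\lg Q)$.*

### 3.2 Interpolating instead of Rounding

Let $p$ be a positive integer. We will fix $p=O(\lg W)$ in Section 3.5. Put
$$\rho=2p+3,\qquad J=\lceil40\ln(2D+2)\rceil,\qquad R_0=(2J+1)\rho,\qquad b=(2R_0+1)/\varepsilon .$$
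Delete every edge that exceeds some budget by itself. Reading $0/0$ as $0$, define the scaled cost vector $\hat c_e$ by
$$\hat c^{\,i}_e=\frac1n\left(\left\lfloor nb\,c^i_e/C_i\right\rfloor+1\right).$$
These vectors lie in the fine grid $\Lambda=(\frac1n\mathbb Z)^k$. The letter $x$ will denote a point of $\Lambda$, and $g$ a point of the coarse grid $\mathbb Z^k$. Let $X(R)$ be the box $[-R,\,b+1+R]^k$.

Add two nodes $s',t'$ outside $V$, and edges $e_s=s's$ and $e_t=tt'$ of zero delay and zero scaled cost. Let $E'=E\cup\{e_s,e_t\}$. A *trajectory in $X(R)$* is an $s'$-$t'$ path $e_1,\dots,e_l$ together with points $x_1,\dots,x_l\in\Lambda\cap X(R)$ such that $x_{j+1}=x_j+\hat c_{e_j}$.

**Lemma 4** *Every simple $s$-$t$ path within the budgets gives a trajectory in $X(0)$. Every trajectory in $X(R_0)$ uses at most $2nb$ edges of $E$, and its $i$th cost is at most $(1+\varepsilon)C_i$.*

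**Proof:** A simple path within the budgets has scaled costs at most $b+1$, so we may start it at $x_1=0$. A trajectory in $X(R_0)$ has scaled costs at most $b+1+2R_0=(1+\varepsilon)b$. Both of the remaining claims follow, since $\hat c^{\,i}_e\ge\max\{1/n,\ bc^i_e/C_i\}$ for $e\in E$. □

For $0\le\xi<1$ and $-p\le j\le p$, consider the Lagrange coefficients
$$\sigma_\xi(j)=\prod_{-p\le i\le p,\ i\ne j}\frac{\xi-i}{j-i},$$
and set $\sigma_\xi(j)=0$ for $|j|>p$. For $e\in E'$, let $\xi_i$ be the fractional part of $\hat c^{\,i}_e$. For $j\in\mathbb Z^k$, put $\sigma_e(j)=\prod_i\sigma_{\xi_i}(j_i-\lfloor\hat c^{\,i}_e\rfloor)$. Our substitute for translation by $\hat c_e$, and its adjoint, act on functions $f$ on $\mathbb Z^k$ by
$$T_ef(g)=\sum_j\sigma_e(j)f(g+j),\qquad T_e^*f(g)=\sum_j\sigma_e(j)f(g-j).$$
For $e_s$ and $e_t$ both are the identity. If $f$ is affine, then $T_ef(g)=f(g+\hat c_e)$ exactly.

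Next we connect the two grids. Let $\beta$ be the density of a sum of $\rho$ independent random variables, each uniform on $[-1,1]$, and let $\kappa(x)=\prod_i\beta(x_i)$. This kernel is even and nonnegative, and it vanishes outside $[-\rho,\rho]^k$. It satisfies $\sum_g\kappa(x-g)=1$, because the uniform density on $[-1,1)$ has this property and convolution preserves it.

We write $\int$ for $n^{-k}\sum_{x\in\Lambda}$. As $\Lambda$ is a union of $n^k$ translates of $\mathbb Z^k$, we have $\int\kappa=1$. Define
$$\tilde f(x)=\sum_g\kappa(x-g)f(g),\qquad Sf(g)=\int\kappa(x-g)\tilde f(x).$$
The operator $S$ is convolution with a probability vector supported in $[-2\rho,2\rho]^k$. Hence it fixes constants and commutes with every $T_e$. For finitely supported $f$, the definitions give
$$\int|\tilde f|\le\|f\|_1,\qquad\int\tilde f\,\tilde r=\sum_gf(g)\,Sr(g). \tag{2}$$
The first relation is an equality when $f\ge0$. Finally, let
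$$\tau=k(4\rho+1)^k4^{-p},\qquad \ell_e=(9p)^k\sum_i\min\{1,\hat c^{\,i}_e\}\quad(e\in E).$$

**Lemma 5** *Let $e\in E$, and let $\mathbf 1_e$ be the indicator function of the point $\lfloor\hat c_e\rfloor$. Then:*

*(a) $\|\sigma_e\|_1\le(9p)^k$ and $\|\sigma_e-\mathbf 1_e\|_1\le\ell_e$;*

*(b) $|\widetilde{T_ef}(x)-\tilde f(x+\hat c_e)|\le\tau\|f\|_\infty$ for all $x$;*

*(c) $\int|\widetilde{T^*_ef}(x)-\tilde f(x-\hat c_e)|\le\tau\|f\|_1$.*

**Proof:** For $0<|j|\le p$ we have $|j+\xi|\le2j^2$, and so
$$|\sigma_\xi(j)|=\frac{\xi\,|j+\xi|\prod_{1\le i\le p,\ i\ne|j|}(i^2-\xi^2)}{(p+j)!\,(p-j)!}\le\frac{2\xi\,(p!)^2}{(p+j)!\,(p-j)!}\le2\xi .$$
The coefficients sum to 1. Hence $\sigma_\xi$ is within $\ell_1$-distance $8p\xi$ of the indicator of 0, and $\|\sigma_\xi\|_1\le9p$. Replacing the $k$ factors of $\sigma_e$ one at a time gives (a).

The derivative of the convolution of a function $f$ with the uniform density is $(f(\cdot+1)-f(\cdot-1))/2$. So $\beta$ and its first $2p+1$ derivatives are continuous and bounded by $1/2$. By Lagrange's remainder formula, every real $a$ satisfies
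$$\Big|\beta(a+\xi)-\sum_j\sigma_\xi(j)\beta(a+j)\Big|\le\frac{(p!)^2}{(2p+1)!}\le4^{-p}.$$
Let $\eta(x)=\sum_j\sigma_e(j)\kappa(x+j)-\kappa(x+\hat c_e)$. This is a difference of two products of $k$ factors. All factors are at most 1 in absolute value, and corresponding factors differ by at most $4^{-p}$. So $|\eta|\le k4^{-p}$. Also, $\eta(x)=0$ unless $\|x+\hat c_e\|_\infty\le2\rho$. Hence $\sum_g|\eta(x+g)|\le\tau$ for every $x$.

The difference in (b) equals $\sum_gf(g)\eta(x-g)$. Since $\kappa$ is even, the difference in (c) equals $\sum_gf(g)\eta(g-x)$. Both bounds follow. □

We can now define the two objects that the algorithm works with. A *potential* $y$ assigns a function $y_v$ on $\mathbb Z^k$ to every node, where $y_{s'}$ and $y_{t'}$ are constants. We write
$$\mathrm{val}(y)=y_{t'}-y_{s'},\qquad\|y\|=\max_{v\in V}\|y_v\|_\infty,\qquad(\partial y)_e=T_ey_v-y_u\quad(e=uv\in E').$$
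A *near-flow in $X(R)$* assigns to each $e\in E'$ a function $z_e\ge0$ on $\mathbb Z^k$ that vanishes outside $X(R)$, with $\|z_{e_s}\|_1=1$. Its *imbalance* $\Delta=(\Delta_v)_{v\in V}$ is given by
$$\Delta_v=\sum_{e\text{ leaving }v}z_e-\sum_{e\text{ entering }v}T_e^*z_e .$$

### 3.3 Speeding up the Approximation

In this section and the next we are given $0\le R\le R_0$ and weights $w_e(g)\ge0$ for $e\in E'$ and $g\in X(R)$. The time bounds assume $p=O(\lg W)$ and $\max w\le W^{O(1)}$. We want either a near-flow of small weight and small imbalance, or a potential $\pi$ with $\partial\pi\le w$ whose value is at least a constant.

The difficulty is that a path may have many edges. By Lemma 5(a), however, a cheap edge acts almost like an ordinary arc. We hand the ordinary arcs to a flow solver and iterate only on the corrections. The number of iterations is then governed by the sum of $\ell_e$ along a path.

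We bound this sum by a potential $\theta$. For $v\in V$ and $g\in X(2b)$, let
$$\theta_v(g)=(9p)^k(g_1+\dots+g_k).$$
If $G$ is acyclic and $n<1/\varepsilon$, let $\theta_v(g)$ instead be $k(9p)^k$ times the position of $v$ in a topological order. In both cases $\theta_v=0$ outside $X(2b)$. Let $\Theta=1+\|\theta\|=\tilde O(h)$, and set $\theta_{s'}=-\Theta$ and $\theta_{t'}=\Theta$. Put
$$\gamma=\frac1{160\,\Theta},\qquad U=1+\lceil n(2\max w+3)/\gamma\rceil .$$

Build a network $\mathcal N$ as follows. Its nodes are $s'$, $t'$, a hub $o$, and the set $I$ of pairs $(v,g)$ with $v\in V$ and $g\in X(2b)$. It has two kinds of arcs.

- For $e=uv\in E'$ and $g\in X(R)$, an arc $(e,g)$ of weight $w_e(g)$ leads from $(u,g)$ to $(v,g+\lfloor\hat c_e\rfloor)$. Here $(s',g)$ means $s'$ and $(t',g)$ means $t'$.
- For $i\in I$, arcs of weight 0 lead from $i$ to $o$ and from $o$ to $i$.

The number of arcs is $M=O(mb^k)=\tilde O(m/\varepsilon^k)$. Let $\ell_a=\ell_e$ if $a=(e,g)$ with $e\in E$, and let $\ell_a=1$ for all other arcs. Thus $\ell_a\ge1/n$ for every arc. For $g\in X(R)$, the value $T_ef(g)$ depends only on the values of $f$ in $X(2b)$. Since $T_e$ is exact on affine functions, either choice of $\theta$ gives
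$$(\partial\theta)_e(g)\ge\ell_{(e,g)}\qquad\text{for all }e\in E',\ g\in X(R). \tag{3}$$

Let $Z$ be the set of $s'$-$t'$ flows of value 1 in $\mathcal N$ that carry at most $U$ on each arc. Ignoring the hub arcs turns any $z\in Z$ into a near-flow. Its imbalance is $Az$, for a matrix $A$ with rows indexed by $I$ and with zero columns at the hub arcs.

Let $A_0$ be the incidence matrix of $\mathcal N$ restricted to the rows $I$, with $+1$ at tails and $-1$ at heads, and let $B=A-A_0$. Flow conservation gives $A_0z=0$. Together with Lemma 5(a), this shows that
$$Bz=\Delta\quad\text{for }z\in Z,\qquad\sum_i|B_{ia}|\le\ell_a\quad\text{for every arc }a. \tag{4}$$
Each column of $B$ has $\tilde O(1)$ nonzero entries.

We treat the minimization of $\|Bz\|_1+w^Tz$ as a game on $\Omega=Z\times[-1,1]^I$. For $\omega=(z,q)$ and $\omega'=(z',q')$ define
$$[\omega,\omega']=(w^Tz+q'^TBz)-(w^Tz'+q^TBz').$$
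This form is antisymmetric, and it is affine in each argument. With $K=\sum_a\ell_a$, let
$$\Phi(z,q)=\sum_{i,a}|B_{ia}|\,z_aq_i^2+54\sum_a\ell_az_a\ln(Kz_a).$$
This is a weighted version of the regularizer in [16]. The next three lemmas adapt the analysis of that paper.

**Lemma 6** *Let $F$ be $\Phi$ plus an affine function. For all points of $\Omega$,*
$$\sum_{j=1}^3F(\omega_j)-3F\Big(\frac{\omega_1+\omega_2+\omega_3}3\Big)\ge2\big([\omega_1,\omega_2]+[\omega_2,\omega_3]+[\omega_3,\omega_1]\big), \tag{5}$$
$$F\Big(\frac{z+z'}2,q\Big)+F\Big(z,\frac{q+q'}2\Big)\le\frac32F(z,q)+\frac12F(z',q'). \tag{6}$$

**Proof:** For scalars $z\ge0$ and $|q|\le1$, let $f(z,q)=zq^2+54z\ln z$. By (4), $F$ is the sum of $\sum_{i,a}|B_{ia}|f(z_a,q_i)$, a convex function of $z$, and an affine function. The affine part cancels in both inequalities, and the convex part only helps. The terms in $w$ cancel on the right of (5). So it suffices to treat $f$, one entry of $B$ at a time.

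For (5), take three scalar pairs $(z_j,q_j)$ with mean $(\bar z,\bar q)$. The case $\bar z=0$ is trivial. Let $u_j=z_j-\bar z$ and $v_j=q_j-\bar q$. The coefficient of $B_{ia}$ on the right of (5) is $2\det(\mathbf 1,u,v)$. By Hadamard's inequality its absolute value is at most $2\sqrt3\,\|u\|_2\|v\|_2$. On the left,
$$\sum_jz_jq_j^2-3\bar z\bar q^2=\bar z\|v\|_2^2+\sum_ju_jv_j(\bar q+q_j)\ge\bar z\|v\|_2^2-2\|u\|_2\|v\|_2 .$$
The second derivative of $z\ln z$ is at least $1/(3\bar z)$ on $(0,3\bar z]$, so the term $54z\ln z$ adds at least $9\|u\|_2^2/\bar z$. The total is at least $(6-2)\|u\|_2\|v\|_2$, which is enough.

For (6), let $u=|z'-z|$, $v=|q'-q|\le2$ and $\zeta=\max\{z,z'\}$. The case $\zeta=0$ is trivial. For the term $zq^2$, the left side minus the right side is
$$\tfrac12(z'-z)(q^2-q'^2)-\tfrac14zv^2\le uv-\tfrac14(\zeta-u)v^2\le\tfrac32uv-\tfrac14\zeta v^2\le\frac{9u^2}{4\zeta}.$$
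For the term $54z\ln z$ the same difference is at most $-54u^2/(8\zeta)$. The sum is not positive. □

**Lemma 7** *Let $F$ be $\Phi$ plus an affine function with coefficients bounded by $W^{O(1)}$, and let $\delta\ge W^{-O(1)}$. We can minimize $F$ over $\Omega$ to within an additive $\delta$ in time $\tilde O(M^{1+o(1)})$.*

**Proof:** From the current point, minimize over $z$ alone and over $q$ alone, each to within $\delta/8$, and move to the better result. Apply (6) with $(z',q')$ a minimizer of $F$. It shows that an excess of $\alpha$ over the minimum becomes at most $3\alpha/4+\delta/8$. The initial excess is $W^{O(1)}$, so $O(\lg W)$ moves suffice.

The problem in $q$ consists of independent quadratics in one variable. We solve them and round the answers to $O(\lg W)$ bits.

The problem in $z$ is to minimize a sum $\sum_aF_a(z_a)$ of convex functions over $Z$. Such problems are known to reduce to linear ones (compare [13]), and we include a short argument. Let $1/\mu=W^{O(1)}$ be a sufficiently large power of 2. By integrality of flows, every $z\in Z$ is within $\mu$, on each arc, of a flow in $Z$ whose entries are multiples of $\mu$. The objective values of the two differ by at most $W^{O(1)}\sqrt\mu$, where the first factor does not depend on $\mu$. So we may restrict attention to such flows. Let $z^*$ be the best of them and $z$ the current one.

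Let $G_a\ge F_a$ be the piecewise linear function that agrees with $F_a$ at $0$, $U$, $z_a$ and at all points $z_a\pm2^j\mu$, $j\ge0$, in $[0,U]$. Some breakpoint lies between $(z_a+z_a^*)/2$ and $z_a^*$. At this breakpoint and at $z_a$, the function $G_a$ is on or below the chord of $F_a$ from $z_a$ to $z_a^*$. Since $G_a$ is convex,
$$G_a\big((z_a+z_a^*)/2\big)\le\big(F_a(z_a)+F_a(z_a^*)\big)/2 .$$
Hence a minimizer of $\sum_aG_a$ over $Z$ has at most half the excess of $z$.

Finding such a minimizer is a minimum cost flow problem with $O(\lg W)$ parallel arcs for each arc of $\mathcal N$, and its capacities are integral in units of $\mu$. Rounding the slopes to $O(\lg W)$ bits adds an error that can be made smaller than any fixed power of $1/W$. So $O(\lg W)$ applications of Lemma 3(a) suffice. □

**Lemma 8** *In time $\tilde O(hM^{1+o(1)})$ we can find $(\bar z,\bar q)\in\Omega$ such that*
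$$\|B\bar z\|_1+w^T\bar z\le(w+B^T\bar q+\gamma\ell)^Tz\qquad\text{for all }z\in Z .$$

**Proof:** Let $\delta=\gamma/4$ and $N=\lceil(42+108\ln(KU))/\gamma\rceil=\tilde O(h)$. Start with $F_0=\Phi$. For $j=0,\dots,N-1$, use Lemma 7 to find a point $\omega_j'$ that minimizes $F_j$ to within $\delta$, and then a point $\omega_j$ that minimizes $F_j+2[\,\cdot\,,\omega_j']$ to within $\delta$. Set $F_{j+1}=F_j+[\,\cdot\,,\omega_j]$.

Let $\omega\in\Omega$. Inequality (5) and the choice of $\omega_j'$ give
$$F_j(\omega_j)+F_j(\omega)-2F_j(\omega_j')+3\delta\ge2[\omega_j,\omega]+2[\omega,\omega_j']+2[\omega_j',\omega_j].$$
The choice of $\omega_j$ gives
$$F_j(\omega_j)\le F_j(\omega)+2[\omega,\omega_j']+2[\omega_j',\omega_j]+\delta .$$
Together they imply $F_j(\omega)+[\omega,\omega_j]\ge F_j(\omega_j')-2\delta$. Hence $\min F_{j+1}\ge\min F_j-2\delta$.

Let $\bar\omega=(\bar z,\bar q)$ be the average of the $\omega_j$. Then $F_N=\Phi-N[\bar\omega,\,\cdot\,]$, so every $\omega=(z,q)$ satisfies
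$$[\bar\omega,\omega]\le\frac{\Phi(\omega)-\min\Phi}N+2\delta .$$
Since $z_a\ln(Kz_a)\ge-0.37/K$, we have $\min\Phi\ge-20$. By (4), $\Phi(\omega)\le(1+54\ln(KU))\,\ell^Tz$. The arcs leaving $s'$ ensure that $\ell^Tz\ge1$. Therefore $[\bar\omega,\omega]\le\gamma\,\ell^Tz$. Now take $q$ to be the sign vector of $B\bar z$. □

### 3.4 A Flow or a Potential

If the flow $\bar z$ is not good enough, we turn $\bar q$ into a potential by one shortest path computation (Figure 1). A function $\phi$ on the nodes of $\mathcal N$ is read as a potential by setting $\phi_v(g)=0$ for $v\in V$ and $g\notin X(2b)$.

```
SOLVE(w, R)
COMMENT: returns a near-flow or a potential

1  build the network and find (z̄, q̄) by Lemma 8
2  if ‖Bz̄‖₁ + wᵀz̄ ≤ 1/10
3      return the near-flow z̄
4  give the arcs the lengths w + Bᵀq̄ + 2γℓ
5  for all nodes i, set φ(i) = dist(s′, i) − dist(s′, o)
6  return the potential π = φ − 4γθ
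```

Figure 1: Finding a flow or a potential.

**Lemma 9** *In expected time $\tilde O(hM^{1+o(1)})$, SOLVE returns one of the following:*

*(a) a near-flow $z$ in $X(R)$ with $\|\Delta\|_1+w^Tz\le1/10$ and $\|z\|_1\le MU$;*

*(b) a potential $\pi$ with $\partial\pi\le w$ on $X(R)$, $\mathrm{val}(\pi)\ge1/20$ and $\|\pi\|\le2$.*

**Proof:** If Line 3 is reached, (a) follows from (4). Otherwise let $\lambda=w+B^T\bar q+\gamma\ell$. By Lemma 8, $\lambda^Tz>1/10$ for all $z\in Z$.

The path $s',(s,0),o,(t,0),t'$ has $\lambda$-length at most $2\max w+3$. Adding to it $U-1$ units of flow around any simple cycle gives a member of $Z$. By the choice of $U$, every simple cycle therefore has $\lambda$-length at least $-\gamma/n$. As $\ell_a\ge1/n$, the lengths $\lambda+\gamma\ell$ of Line 4 have no negative cycle. Every node is reachable from $s'$, so Lemma 3(b) computes $\phi$.

A simple $s'$-$t'$ path belongs to $Z$, so $\mathrm{val}(\phi)>1/10$. Moreover, $\phi(o)=0$, and every arc $a$ satisfies
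$$\phi(\mathrm{head}(a))-\phi(\mathrm{tail}(a))\le w_a+(B^T\bar q)_a+2\gamma\ell_a . \tag{7}$$
For the arc from $o$ to $i$ this reads $\phi(i)\le\bar q_i+2\gamma$. For the opposite arc it reads $-\phi(i)\le-\bar q_i+2\gamma$. Hence the restriction $\phi_I$ of $\phi$ to $I$ satisfies $\|\phi_I-\bar q\|_\infty\le2\gamma$.

For $a=(e,g)$ with $e\in E$, we have $(\partial\phi)_e(g)=-(A^T\phi_I)_a$. Using $A=A_0+B$, then (7), then (4), we obtain
$$\begin{aligned}(\partial\phi)_e(g)&=\phi(\mathrm{head}(a))-\phi(\mathrm{tail}(a))-(B^T\phi_I)_a\\&\le w_a+2\gamma\ell_a+\big(B^T(\bar q-\phi_I)\big)_a\\&\le w_a+4\gamma\ell_a .\end{aligned}$$
For $e_s$ and $e_t$ the columns of $B$ are zero, and the same bound follows directly from (7).

By (3), $\partial\pi\le w$ on $X(R)$. Finally, $\mathrm{val}(\pi)\ge1/10-8\gamma\Theta=1/20$ and $\|\pi\|\le1+2\gamma+4\gamma\Theta\le2$. □

### 3.5 Meeting the Delay Bound

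SOLVE has only constant accuracy. To meet the delay bound exactly, we apply it repeatedly to the reduced delays, divided by the gap that remains to be closed. Each iteration smooths the potential once and shrinks the box by $2\rho$ on every side. Figure 2 gives the procedure; WALK is described below.

```
TEST(C₁, …, C_k)
COMMENT: outputs NONE, or a path of delay ≤ D and costs ≤ (1+ε)Cᵢ

1  scale the costs; set y = 0 and R = R₀
2  while val(y) ≤ D + 1/2
3      let Γ be the largest number 2^j, j ∈ ℤ, with Γ ≤ D + 1 − val(y)
4      set r = d − ∂y and R = R − 2ρ
5      call SOLVE(Sr/Γ, R)
6      if it returns a potential π
7          set y = Sy + Γπ
8      else, for the returned near-flow z,
9          repeat WALK(z) until it reaches t′ with delay ≤ D
10         output that path, exit
11 output NONE
```

Figure 2: Our test procedure.

**Lemma 10** *There are at most $J$ iterations. Whenever Line 2 is reached, $\partial y\le d$ on $X(R)$, $R\ge\rho$, $\mathrm{val}(y)\ge0$ and $\|y\|\le2J(D+1)$.*

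**Proof:** Initially $\partial y=0\le d$. Suppose that $\partial y\le d$ on the box at the start of an iteration. After Line 4 we have $r\ge0$ on $X(R+2\rho)$. So $Sr\ge0$ on $X(R)$, and the call to SOLVE is legitimate. Since $S$ fixes constants and commutes with $T_e$, Lemma 9(b) gives
$$d-\partial(Sy+\Gamma\pi)=Sr-\Gamma\,\partial\pi\ge0\quad\text{on }X(R).$$

Line 7 raises the value by at least $\Gamma/20$, which is at least $1/40$ of the gap $D+1-\mathrm{val}(y)$. After $J$ iterations the gap would be at most $(39/40)^J(D+1)<1/2$, and the loop would end. Hence $R\ge R_0-2J\rho=\rho$. Each iteration increases $\|y\|$ by at most $2\Gamma\le2(D+1)$. □

We can now fix $p$. The constraints for $e_s$ and $e_t$ at $g=0$ give $y_s(0)\le y_{s'}\le y_{t'}\le y_t(0)$, so the two constants are also bounded by $\|y\|$. Since $\Gamma\ge1/2$, Lemmas 5(a) and 10 bound $b$, $\|y\|$, $\max w$, $M$ and $U$ by $(pW)^{O(1)}$, whatever the value of $p$. On the other hand, $\tau$ decreases exponentially in $p$. Taking $p$ to be a sufficiently large constant times $\lceil\lg W\rceil$, we ensure that throughout the procedure
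$$2nb\,\tau\|y\|\le1/8\qquad\text{and}\qquad\tau MU\le1/8 .$$

Let $r=d-\partial y$. For $e=uv\in E$, Lemma 5(b) shows that $\tilde r_e(x)$ is within $\tau\|y\|$ of $d_e+\tilde y_u(x)-\tilde y_v(x+\hat c_e)$. For $e_s$ and $e_t$ the two are equal. These expressions telescope along a trajectory. By Lemma 4, every trajectory $P$ in $X(R_0)$ satisfies
$$\Big|\,d(P)-\mathrm{val}(y)-\sum_j\tilde r_{e_j}(x_j)\Big|\le1/8 . \tag{8}$$

The procedure WALK$(z)$ moves on the fine grid, so it makes no further rounding errors. Let
$$\mathrm{out}_v(x)=\sum_{e\text{ leaving }v}\tilde z_e(x),\qquad\mathrm{in}_v(x)=\sum_{e\text{ entering }v}\tilde z_e(x-\hat c_e).$$
The walk picks a point $x$ with probability $n^{-k}\tilde z_{e_s}(x)$ and crosses $e_s$. At a node $v\in V$ and a point $x$, it gives up if $\mathrm{out}_v(x)=0$. Otherwise it chooses an edge $e$ leaving $v$ with probability $\tilde z_e(x)/\mathrm{out}_v(x)$, crosses it, and moves to the point $x+\hat c_e$. It stops on reaching $t'$.

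**Lemma 11** *The output of TEST is always correct. Each call to WALK in Line 9 succeeds with probability at least $1/2$.*

**Proof:** Suppose the output is NONE, so that $\mathrm{val}(y)>D+1/2$. Let $r=d-\partial y$ for the final $y$. By Lemma 10, $r\ge0$ on $X(\rho)$, and so $\tilde r\ge0$ on $X(0)$. By Lemma 4 and (8), every simple path within the budgets has delay at least $\mathrm{val}(y)-1/8>D$. So the output is correct.

Now consider Line 9. If $\tilde z_e(x)>0$, then $x\in X(R+\rho)\subseteq X(R_0)$, and $\tilde r_e(x)\ge0$ because $r\ge0$ on $X(R+2\rho)$. In particular, a walk that reaches $t'$ is a trajectory in $X(R_0)$, and its costs are as required by Lemma 4. Its delay is checked in Line 9.

To bound the probability of success, we additionally kill the walk on arrival at $(v,x)$ with probability $\max\{0,\,1-\mathrm{out}_v(x)/\mathrm{in}_v(x)\}$. This can only lower that probability, and it includes the cases in which the walk gives up.

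We claim that the killed walk crosses $e$ from the point $x$ with probability at most $n^{-k}\tilde z_e(x)$. This holds for $e_s$. Every edge of $E$ increases the first coordinate, so no pair $(v,x)$ is visited twice, and we may use induction on that coordinate. By induction, the walk arrives at $(v,x)$ with probability at most $n^{-k}\mathrm{in}_v(x)$. It then survives and chooses $e$ with probability at most $\tilde z_e(x)/\mathrm{in}_v(x)$. This proves the claim.

By the claim, Lemma 5(c) and (2), the probability of being killed is at most
$$\sum_{v\in V}\int|\mathrm{in}_v-\mathrm{out}_v|\le\|\Delta\|_1+\tau\|z\|_1\le\|\Delta\|_1+1/8 .$$
Let $Y\ge0$ be the sum of $\tilde r_e(x)$ over the steps of the killed walk, and let $w=Sr/\Gamma$. By the claim and (2), the expectation of $Y$ is at most
$$\sum_e\int\tilde z_e\tilde r_e=\Gamma\,w^Tz .$$
By Markov's inequality, $Y>\Gamma/2$ with probability at most $2w^Tz$.

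Lemma 9(a) now shows that, with probability at least $1-1/5-1/8>1/2$, the walk reaches $t'$ with $Y\le\Gamma/2$. In that case (8) gives
$$d(P)\le\mathrm{val}(y)+\Gamma/2+1/8\le D+1-\Gamma/2+1/8\le D+7/8 .$$
Delays are integers, so $d(P)\le D$. □

It remains to account for the work outside SOLVE. For $v\in V$, the function $y_v$ vanishes outside $X(3b)$, so Lines 4 and 7 and the computation of $Sr$ take $\tilde O(M)$ operations. The kernel $\beta$ is a piecewise polynomial with rational coefficients, and we tabulate it at its $O(n\rho)$ relevant points. All stored numbers are rational. Each iteration multiplies their common denominator by an integer of $\tilde O(1)$ bits, so they have $\tilde O(1)$ bits throughout.

To start a walk, choose $g$ according to $z_{e_s}$, and choose the coordinates of $x-g$ independently from the table of $\beta$. To make a step, first choose one of the $\tilde O(1)$ points $g$ near $x$, with probability proportional to $\kappa(x-g)\sum_{e\text{ leaving }v}z_e(g)$. Then choose $e$ with probability proportional to $z_e(g)$, by binary search in precomputed partial sums. A walk has $O(nb)$ steps, so it takes expected time $\tilde O(M)$.

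Lemmas 2, 9, 10 and 11 now give our main result.

**Theorem 12** *Fix $k\ge1$. There is a Las Vegas algorithm for $k$-RSP, on directed graphs with nonnegative integral costs and delays, that finds a $(1+\varepsilon)$-approximation or correctly reports that no path is feasible. Its expected running time is*
$$h\cdot(m/\varepsilon^k)^{1+o(1)}\cdot\lg^{O(1)}W,$$
*where $h=1/\varepsilon$ in general and $h=\min\{n,1/\varepsilon\}$ for acyclic graphs.*

### 3.6 A Lower Bound

We use the following result of Abboud, Bringmann, Hermelin and Shabtay [1]. Fix $\alpha,\delta>0$, and suppose we are given $N$ instances of Subset Sum, each with $O(\lg N)$ numbers and a target of size $O(N^\alpha)$. Under SETH, one cannot decide in time $O(N^{1+\alpha-\delta})$ whether at least one of them is solvable. The same reduction applies to randomized algorithms under the randomized form of SETH. The encoding of a vector equation by inequalities that we use below appears for multidimensional knapsack in [7].

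**Theorem 13** *Fix $k\ge1$ and $C,\delta>0$. Under randomized SETH, no algorithm finds a $(1+\varepsilon)$-approximation for $k$-RSP in expected time $O(m^C/\varepsilon^{k-\delta})$, even on acyclic graphs.*

**Proof:** We may assume $C\ge1$ and $\delta<k$. Take $\alpha>Ck/\delta$ and $N$ instances as above. Discard numbers that exceed their target, and pad with zeros so that each instance has exactly $\nu=O(\lg N)$ numbers. Write every number as a vector of $k$ digits in a base $Q=O(N^{\alpha/k})$, and let $L=\nu Q$.

A subset reaches its target if and only if its digit vectors add up to a vector $u\in\{0,\dots,L\}^k$ for which $\sum_iu_iQ^{i-1}$ equals the target. Each entry of such a vector is determined modulo $Q$ by the earlier entries. So there are at most $(\nu+1)^k$ of them per instance.

For each instance and each such $u$, build a chain from $s$ to $t$. The chain has one stage for each number, which offers an edge of cost vector 0 and an edge whose cost vector is the digit vector of that number. It ends with an edge of cost vector $(L,\dots,L)-u$. An edge of cost vector $c$ gets delay $kL-\|c\|_1\ge0$. Let $D=\nu kL$, let $C_2=\dots=C_k=L$, and let $\varepsilon=1/(L+1)$.

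A path has delay at most $D$ exactly when its $k$ costs sum to at least $kL$. If in addition each cost is at most $L$, then all of them equal $L$, and the chosen digit vectors add up to $u$. Conversely, every solution gives such a path. Since $(1+\varepsilon)L<L+1$, the algorithm returns a path with $c^1(P)\le L$ if and only if some instance is solvable.

The graph has $N\lg^{O(1)}N$ edges. The expected running time is therefore $N^{C+\alpha-\alpha\delta/k}\lg^{O(1)}N=O(N^\alpha)$, which contradicts the result of [1]. □

A factor of $1/\varepsilon$ remains between Theorems 12 and 13, and we have not been able to remove it.
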